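\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\vt}{\vartheta}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}

\title{On the almost sure Bernstein--von Mises theorem for countable ergodic Markov chains: a criterion valid for almost every parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

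\begin{abstract}
An identifiable family of ergodic Markov chains on a countable state space, or of dominated i.i.d.\ observations, is considered. The parameter is finite-dimensional, the prior has a positive density, and the dependence on the parameter is only Borel. For almost every parameter value three properties are shown to be equivalent: the Bernstein--von Mises theorem with rate $\sqrt n$ holds in probability; it holds almost surely; the Hellinger distance between the laws of one excursion (of one observation in the i.i.d.\ case) is comparable to the Euclidean distance on a set of density one. In particular, differentiability in quadratic mean with nonsingular information gives the almost sure theorem for almost every parameter. The null set cannot be removed, even for a $C^1$ family on four states.
\end{abstract}

\section{Introduction}

When a Markov model is fitted, in reliability or in queueing for example, there is often just one trajectory, and one would like to know how the posterior distribution behaves along that trajectory. For consistency the answer requires no regularity. Doob \cite{Doob} proved for i.i.d.\ data that measurability and identifiability suffice for almost all parameter values. Nurieva and Veretennikov \cite{NV} carried his method over to countable ergodic Markov chains, deriving strong consistency from a weak law of large numbers. They note that asymptotic normality needs more, and that its conditions deserve a separate study. The present paper finds the exact condition for normality at the rate $\sqrt n$, in the same almost everywhere sense. It also shows that here, too, the weak statement implies the strong one.

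The known Bernstein--von Mises theorems are mostly of two kinds. Convergence \emph{in probability} holds under differentiability in quadratic mean and a testing condition; this is due to Le Cam, see \cite{LC86} and \cite[Theorem 10.1]{vdV}. Le Cam \cite{LC70} also observed that a Lipschitz bound on the Hellinger distance gives such differentiability almost everywhere. \emph{Almost sure} convergence is proved under stronger conditions, typically two or three derivatives of the log-likelihood with integrable bounds, and a global condition on its behaviour away from the true value. See \cite{LC53,BY}, \cite[Section 1.4]{GR} and \cite{Miller21}, and \cite{BKP} for Markov processes. Concavity of the log-likelihood can replace smoothness in a Bernstein--von Mises theorem, see \cite{Brunel}. Necessary conditions for the convergence of centred posteriors were found in \cite{GGS}, under the assumptions of Ibragimov and Khasminskii \cite{IK}.

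At an individual parameter value the gap between the two kinds of theorem is real (remark \ref{rem:null}). Theorem \ref{thm1} says that it is confined to a Lebesgue null set. The theorem assumes no continuity in the parameter, no common support, no rate of mixing and no tests. It includes a converse: for almost every parameter, a posterior which lives on the scale $n^{-1/2}$ and does not vanish on that scale has to be almost surely asymptotically Gaussian. To our knowledge, both the almost sure assertion and the converse are new already for i.i.d.\ observations.

The proof does not expand the likelihood. Instead, the law of each new excursion is replaced by an exponential family fitted around a current estimate. Local approximation by exponential families is Le Cam's idea; the point here is that the squared Hellinger errors can be made \emph{summable} along the whole trajectory. This follows from a square function estimate of the type of Stein and Zygmund \cite{SZ} and Dorronsoro \cite{Dorr}. By the criterion of Kabanov, Liptser and Shiryaev \cite{KLS}, used for consistency by Yashin \cite{Yashin}, the true model is then absolutely continuous with respect to the fitted one. The fitted posterior is log-concave, and the two posteriors merge as in Blackwell and Dubins \cite{BD}.

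Section 2 describes the setting and section 3 states the main result. Section 4 contains auxiliary results, and section 5 the proof of theorem \ref{thm1}.

\section{The setting}

Let $\Theta\subset\R^m$ be a Borel set, and let the prior $\mathbb Q$ on $\Theta$ have a Lebesgue density $w$ which is positive on $\Theta$. The Lebesgue measure of a set $A$ is written $|A|$, and ``a.e.\ $\theta$'' refers to this measure. The random parameter is denoted by $\vt$, and $\PP(d\theta,d\omega)=\mathbb Q(d\theta)\PP^\theta(d\omega)$. Two cases are treated together.

\begin{itemize}
\item[(M)] Under $\PP^\theta$, $(X_n)_{n\ge0}$ is a homogeneous Markov chain with a finite or countable state space. The initial distribution and the transition probabilities $p^\theta_{ij}$ are Borel in $\theta$. For each $\theta$ the chain is ergodic: from any initial distribution the law of $X_n$ converges in total variation to the same probability measure $\mu^\theta$.
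\item[(I)] Under $\PP^\theta$, $(X_n)_{n\ge1}$ are i.i.d.\ with values in a standard Borel space. They have a jointly measurable density $f_\theta(x)$ with respect to a $\sigma$-finite measure $\lambda$.
\end{itemize}

\begin{Assumption}\label{ass}
The map $\theta\mapsto(\mu^\theta_ip^\theta_{ij})_{i,j}$ in case (M), or $\theta\mapsto f_\theta\lambda$ in case (I), is one-to-one.
\end{Assumption}

For irreducible chains this is the condition of \cite{NV} that the transition matrices are distinct. If there are transient states, the matrices must differ on the recurrent ones, since the other rows are used only finitely often.

Let $\cF_n$ be generated by the observations up to time $n$. The posterior $\Pi_n=\PP(\vt\in\cdot\mid\cF_n)$ has the density $\pi_n$ given by the Bayes formula; we put $\pi_n=0$ outside $\Theta$, and also when the marginal density of the data is zero or infinite. Let $\hat\theta_n$ be the vector of (smallest) medians of the coordinates of $\Pi_n$. The norm $\|\cdot\|_{TV}$ is the $L^1$ distance between densities.

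In case (M), number the states, let $a=a(\theta)$ be the first one with $\mu^\theta_a>0$, and put $\kappa(\theta)=\mu_a^\theta$. The times $\sigma_0<\sigma_1<\dots$ of the visits to $a$ are $\PP^\theta$-a.s.\ finite. The pieces
\[
\xi_0=(X_0,\dots,X_{\sigma_0}),\qquad \xi_k=(X_{\sigma_{k-1}},\dots,X_{\sigma_k}),\quad k\ge1,
\]
are independent. The excursions $\xi_1,\xi_2,\dots$ have a common density $f_\theta$ with respect to the counting measure $\lambda$ on finite words. The mean number of steps made from a state $i$ during one excursion is $\mu^\theta_i/\kappa(\theta)$, and $\sigma_k/k\to1/\kappa(\theta)$ a.s. In case (I), put $\xi_k=X_k$, $\sigma_k=k$, $\kappa=1$, and let $\xi_0$ be void. In both cases $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\lambda)$, and
\[
s(\theta)=\sqrt{f_\theta},\qquad H(\theta,\theta')=\|s(\theta)-s(\theta')\|.
\]

\begin{definition}\label{def:reg}
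A point $\theta\in\Theta$ is \emph{regular} if for some $C>0$ the set
\[
\{\theta'\in\Theta:\ C^{-1}|\theta'-\theta|\le H(\theta,\theta')\le C|\theta'-\theta|\}
\]
has Lebesgue density one at $\theta$.
\end{definition}

Recall that a function is approximately differentiable at $\theta$ if it is differentiable there along a set of density one. If $s$ has an approximate gradient $\nabla s(\theta)\in L^2(\lambda)^m$, the Fisher information per excursion and per observation are defined by
\[
J(\theta)=4\int\nabla s(\theta)\nabla s(\theta)^{T}d\lambda,\qquad I(\theta)=\kappa(\theta)J(\theta).
\]
The next proposition, proved in section 4, expresses these notions through the transition probabilities. Let $d=H$ in case (I), and in case (M) let
\[
d(\theta,\theta')^2=\sum_i\mu^\theta_i\sum_j\Big(\sqrt{p^{\theta'}_{ij}}-\sqrt{p^{\theta}_{ij}}\Big)^2 .
\]

\begin{Proposition}\label{prop:info}
For a.e.\ $\theta$ which is regular or satisfies
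\begin{equation}\label{lip}
\limsup_{\theta'\to\theta}\frac{d(\theta,\theta')}{|\theta'-\theta|}<\infty,
\end{equation}
the map $s$ is approximately differentiable at $\theta$, and $\theta$ is regular if and only if $I(\theta)$ is nonsingular. Moreover, in case (M), with approximate gradients,
\begin{equation}\label{fisher}
I(\theta)=\sum_{i,j:\ \mu_i^\theta p^\theta_{ij}>0}\mu^\theta_i\,\frac{\nabla p^\theta_{ij}(\nabla p^\theta_{ij})^T}{p^\theta_{ij}} .
\end{equation}
\end{Proposition}

\section{Main result}

\begin{Theorem}\label{thm1}
In case (M) or (I), let assumption \ref{ass} hold. Then for a.e.\ $\theta\in\Theta$ the following four statements are equivalent.
\begin{enumerate}
\item[(i)] The point $\theta$ is regular.
\item[(ii)] The posterior lives on the scale $n^{-1/2}$ and does not vanish on it:
\begin{gather}
\lim_{R\to\infty}\limsup_{n\to\infty}\ \E^\theta\,\Pi_n\big(\theta':|\theta'-\theta|>R/\sqrt n\big)=0,\label{tight}\\
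\lim_{\delta\downarrow0}\limsup_{n\to\infty}\ \E^\theta\,\big|\{h:\ |h|\le1,\ \pi_n(\theta+h/\sqrt n)<\delta n^{m/2}\}\big|=0.\label{spread}
\end{gather}
\item[(iii)] There are a positive definite matrix $\Sigma$ and statistics $T_n$ such that $\sqrt n(T_n-\theta)$ is tight under $\PP^\theta$ and $\|\Pi_n-\cN(T_n,\Sigma/n)\|_{TV}\to0$ in $\PP^\theta$-probability.
\item[(iv)] The matrix $I(\theta)$ is defined and nonsingular,
\begin{equation}\label{strong}
\big\|\Pi_n-\cN\big(\hat\theta_n,(nI(\theta))^{-1}\big)\big\|_{TV}\to0\qquad\PP^\theta\text{-a.s.},
\end{equation}
and $\sqrt n(\hat\theta_n-\theta)$ converges in distribution under $\PP^\theta$ to $\cN(0,I(\theta)^{-1})$.
\end{enumerate}
\end{Theorem}

Together with proposition \ref{prop:info} this gives a sufficient condition which is easy to check.

\begin{Corollary}\label{cor}
Under the assumptions of theorem \ref{thm1}, suppose that for a.e.\ $\theta$ the bound (\ref{lip}) holds and $I(\theta)$ is nonsingular. This is so, in particular, if the model is differentiable in quadratic mean with nonsingular information at a.e.\ $\theta$. Then (iv) holds for a.e.\ $\theta$.
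\end{Corollary}

The theorem concerns only the rate $\sqrt n$. Hidden chains, and non-i.i.d.\ chains on uncountable spaces, are not treated. The next two remarks show that neither the null set nor the use of the median is an artefact of the proof.

\begin{remark}\label{rem:null}
\emph{The null set cannot be removed.} Let $\Theta=(-10^{-2},10^{-2})$ with the uniform prior, and put
\[
g(\theta)=|\theta|\,\big(\log\log(1/|\theta|)\big)^{-1/2},\qquad g(0)=0.
\]
Let $X_n=(X_n',X_n'')$ be i.i.d., where $X'_n$ and $X''_n$ are independent signs with means $\theta$ and $g(\theta)$. This is a $C^1$ family on four states with positive probabilities and positive information. So (iii) holds at every point by Le Cam's theorem.

Take $\theta=0$, $A_n=n^{-1/2}\sum_{k\le n}X_k'$ and $B_n=n^{-1/2}\sum_{k\le n}X_k''$. By the law of the iterated logarithm, $B_n/\sqrt{\log\log n}\to\sqrt2$ along a subsequence determined by $X''$. By independence and Fatou's lemma, with probability at least $1/2$ there is a further subsequence along which $A_n$ converges to some $A\in[-1,1]$. Along it the log-likelihood ratio at $h/\sqrt n$ tends to $Ah+\sqrt2|h|-h^2/2$. For large $n$ it is at most
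\[
A_nh-h^2/3+|B_n|\sqrt n\,g(h/\sqrt n)\le C|h|-h^2/4,
\]
as is seen by treating $|h|\le n^{1/4}$ and $|h|>n^{1/4}$ separately. So along this subsequence the posterior of $h$ converges in total variation to a non-Gaussian law, and (\ref{strong}) fails.
\end{remark}

\begin{remark}\label{rem:mean}
\emph{The posterior mean, although consistent, cannot replace the median.} Construct a Cantor set $F\subset[1/4,3/4]$ by deleting, at step $k$, the middle part of relative length $(k+1)^{-2}$ of each remaining interval. Then $|F|=1/4$. Translate the gaps of $F$ so that they lie side by side in $(2,9/4)$, and call their union $D$. Let the prior be uniform on $\Theta=F\cup D$. Let $X_n$ be i.i.d.\ Bernoulli with success probability $q(\theta)$, where $q$ is the identity on $F$ and translates $D$ back to the gaps. Almost every $\theta$ is regular, and $q(\vt)$ is uniform on $[1/4,3/4]$.

For $\theta\in F$ the $n^{-1/2}$-neighbourhood of $\theta$ contains a gap of length at least $cn^{-1/2}/\log^2n$. Hence $\Pi_n(D)\log^2n$ is bounded away from zero in $\PP^\theta$-probability. Since $\vt-q(\vt)\ge1_D(\vt)$,
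\[
\E(\vt\mid\cF_n)-\theta\ge\Pi_n(D)+O_{\PP^\theta}(n^{-1/2}).
\]
So the mean converges no faster than logarithmically on a set of positive measure.
\end{remark}

\section{Auxiliary results}

We begin with known facts. The first is the core of Doob's method.

\begin{Proposition}[\cite{Doob,NV}, see also \cite{Miller18}]\label{prop:doob}
Under assumption \ref{ass}, $\vt$ coincides $\PP$-a.s.\ with a Borel function $\vt^*$ of the trajectory. Consequently, $\Pi_n(K)\to1_K(\vt)$ $\PP$-a.s.\ for every Borel set $K$.
\end{Proposition}

\begin{Proposition}[\cite{KLS}, {\cite[Chapter VII, \S6]{Shiryaev}}]\label{prop:kls}
Let $P\ll\tilde P$ on each $\sigma$-algebra of a filtration $(\cH_k)$, with densities $Z_k$. If
\[
\sum_k\Big(1-\tilde E\big(\sqrt{Z_k/Z_{k-1}}\mid\cH_{k-1}\big)\Big)<\infty\qquad P\text{-a.s.},
\]
then $P\ll\tilde P$ on $\bigvee_k\cH_k$.
\end{Proposition}

\begin{Proposition}[\cite{Borell}]\label{prop:borell}
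A weak limit of log-concave probability measures on $\R^m$ is log-concave. A log-concave probability measure has a density on the affine hull of its support. In particular, if it has an atom, then it is a point mass.
\end{Proposition}

The following lemma is essentially from \cite{BD}.

\begin{Lemma}\label{lem:merge}
Let $(\cG_k)$ be a filtration.
\begin{enumerate}
\item[(a)] If $0\le e_k\le C$ and $e_k\to0$ a.s., then $E(e_k\mid\cG_k)\to0$ a.s.
\item[(b)] If $P\ll\tilde P$ with a $\cG_\infty$-measurable density $L$, then the conditional laws of $\vt$ given $\cG_k$ under $P$ and $\tilde P$ merge in total variation $P$-a.s.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) The upper limit is at most $E(\sup_{k\ge j}e_k\mid\cG_\infty)$ for each $j$. Let $j\to\infty$.

(b) Put $L_k=\tilde E(L\mid\cG_k)$. By the Bayes formula the distance is at most $\tilde E(|L-L_k|\mid\cG_k)/L_k$. For $j\le k$ the numerator is at most $\tilde E(|L-L_j|\mid\cG_k)+|L_j-L_k|$, which tends to $2|L-L_j|$ as $k\to\infty$. It remains to note that $L_j\to L$ and that $L>0$ $P$-a.s.
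\end{proof}

Next we find large sets on which $s$ is Lipschitz. The argument is the standard one from \cite[3.1.8]{Federer}. Let $\gamma=2^{-m-2}$. Denote by $\Theta_L$ the set of those $\theta\in\Theta$ for which there is a constant $C$ such that, for all small $r$ of the form $2^{-j}$,
\begin{equation}\label{E}
|\{\theta'\in\Theta\cap B(\theta,r):\ H(\theta,\theta')\le Cr\}|\ge(1-\gamma)|B(\theta,r)|.
\end{equation}
All regular points belong to $\Theta_L$.

\begin{Lemma}\label{lem:lip}
\begin{enumerate}
\item[(a)] $\Theta_L$ is a countable union of Borel sets on each of which $s$ is Lipschitz.
\item[(b)] If $s$ is Lipschitz on a bounded set $A$, then there is a compactly supported Lipschitz map $S:\R^m\to L^2(\lambda)$ with $S\ge0$ and $S=s$ on $A$. For a.e.\ $\theta\in A$ the map $S$ is differentiable at $\theta$, its gradient is the approximate gradient of $s$, and
\begin{equation}\label{orth}
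\langle s(\theta),\nabla S(\theta)\rangle=0,\qquad \nabla S(\theta)=0\quad\lambda\text{-a.e.\ on }\{s(\theta)=0\}.
\end{equation}
Such a point is regular if and only if $J(\theta)$ is nonsingular.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Consider the points for which (\ref{E}) holds with $C=k$ for all dyadic $r\le1/k$. For two of them with $0<|\theta_1-\theta_2|\le1/(2k)$, take a dyadic $r$ with $|\theta_1-\theta_2|\le r<2|\theta_1-\theta_2|$. The intersection of $B(\theta_1,r)$ and $B(\theta_2,r)$ contains a ball of radius $r/2$, and $2\gamma<2^{-m}$. So the two sets in (\ref{E}) meet, and $H(\theta_1,\theta_2)\le4k|\theta_1-\theta_2|$. For distant pairs use $H\le\sqrt2$.

(b) Extend $s$ by Kirszbraun's theorem, multiply by a cutoff function, and take the absolute value. We may replace $A$ by the Borel set $\{\theta\in\Theta:S(\theta)=s(\theta)\}$. By Rademacher's theorem for Hilbert-valued maps, $S$ is differentiable a.e.; both theorems are in \cite{BL}. Let $\theta$ be a point of differentiability and a density point of $A$. The first relation in (\ref{orth}) follows from $\|S\|=1$ on $A$, and the second from $S\ge0$. Finally,
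\[
\|S(\theta+v)-S(\theta)\|^2=v^TJ(\theta)v/4+o(|v|^2).
\]
This gives regularity if $J(\theta)$ is nonsingular. Otherwise, for every $C$, the lower bound in definition \ref{def:reg} fails near $\theta$ on a cone around a null vector of $J(\theta)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:info}]
First we show that the points satisfying (\ref{lip}) are covered by countably many sets on which $s$ is Lipschitz. In case (M), let $a(\theta)=a(\theta')=a$. Write $p,p'$ for the two matrices, put $\bar p=(p+p')/2$, and let $\bar f$ be the (possibly defective) law of an excursion from $a$ under $\bar p$. For each row,
\[
\sum_jp_{ij}\log\frac{p_{ij}}{\bar p_{ij}}\le\sum_j\frac{(p_{ij}-\bar p_{ij})^2}{\bar p_{ij}}\le\sum_j\big(\sqrt{p_{ij}}-\sqrt{p'_{ij}}\big)^2 .
\]
Summing over the steps of an excursion, we get
\[
\big\|\sqrt{f_\theta}-\sqrt{\bar f}\big\|^2\le\sum f_\theta\log(f_\theta/\bar f)\le d(\theta,\theta')^2/\kappa(\theta).
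\]
The same holds with $\theta$ and $\theta'$ exchanged. So $s$ is Lipschitz on the set of those $\theta$ for which $a(\theta)=a$, $\kappa(\theta)\ge1/k$, and $d(\theta,\theta')\le k|\theta-\theta'|$ whenever $|\theta-\theta'|\le1/k$. In case (I) only the last condition is needed. Now lemma \ref{lem:lip} gives all the assertions except (\ref{fisher}).

To prove (\ref{fisher}), let $\theta$ be as in lemma \ref{lem:lip}(b), and put $\ell=2\nabla s(\theta)/s(\theta)$ on $\{s(\theta)>0\}$. The map $\theta'\mapsto f_{\theta'}$ is approximately differentiable in $L^1(\lambda)$ at $\theta$, with gradient $\ell f_\theta$. Hence the probability that an excursion begins with a given word $v$ is approximately differentiable. If it is positive, its logarithmic gradient is $\E^\theta(\ell(\xi_1)\mid\xi_1\text{ begins with }v)$. Each $p_{ij}^\theta$ in (\ref{fisher}) is a ratio of two such probabilities, so it is approximately differentiable as well. It follows that $\ell(\xi_1)$ is the terminal value of a square integrable martingale whose increments are $\nabla\log p^\theta_{ij}$ at the steps $i\to j$ of the excursion. The increments are orthogonal, and the mean number of steps $i\to j$ is $\mu^\theta_ip^\theta_{ij}/\kappa(\theta)$. This gives (\ref{fisher}).
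\end{proof}

\begin{Lemma}\label{lem:K}
Up to a null set, the regular points are covered by countably many compact sets $K\subset\Theta$ of positive measure with the following properties. On $K$ the function $w$ is bounded, $s$ is Lipschitz, $J$ is nonsingular and, in case (M), $a(\theta)$ is constant. Moreover, there are $K$-valued estimators $\bar\theta_k=\bar\theta_k(\xi_1,\dots,\xi_k)$ with
\begin{equation}\label{prelim}
\sup_{\theta\in K}\PP^\theta\big(\sqrt k\,|\bar\theta_k-\theta|>t\big)\le Ce^{-ct^2},\qquad t\ge0,\ k\ge1 .
\end{equation}
\end{Lemma}

\begin{proof}
By lemma \ref{lem:lip}, only (\ref{prelim}) needs a proof. Let $S$ and $\theta$ be as in part (b) of that lemma, with $J(\theta)$ nonsingular. For a bounded $\R^m$-valued function $\chi$ put $\Phi(\theta')=\int\chi S(\theta')^2d\lambda$. The derivative of $\Phi$ at $\theta$ is $\int\chi\,\ell^Tf_\theta\,d\lambda$, where $\ell=2\nabla S(\theta)/s(\theta)$. It is nonsingular if $\chi$ is close to $\ell$ in $L^2(f_\theta\lambda)$. Such a $\chi$ can be taken from one countable family, namely the simple functions with rational values over a countable generating algebra. Then, for some integer $j$,
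\[
|\Phi(\theta')-\Phi(\theta)|\ge|\theta'-\theta|/j\qquad\text{whenever }|\theta'-\theta|\le1/j .
\]
Split the points $\theta$ according to $(\chi,j)$, cut the parts into sets of diameter at most $1/j$, and exhaust these by compact sets $K$. Let $\bar\theta_k$ be a measurable minimiser over $K$ of $|\Phi(\cdot)-k^{-1}\sum_{i\le k}\chi(\xi_i)|$. Hoeffding's inequality gives (\ref{prelim}).
\end{proof}

The next lemma is the source of summability. Fix the probability density $\varphi(t)=c_m\exp(-\sqrt{1+|t|^2})$ on $\R^m$. It is an even Schwartz function, and $|\nabla\varphi|\le\varphi$. Put
\[
u_k=k^{-1/2},\qquad \varphi_k(t)=u_k^{-m}\varphi(t/u_k).
\]

\begin{Lemma}\label{lem:square}
Let $g\ge0$ be a nonzero function in the Sobolev space $W^{1,2}(\R^m)$, and let $g_k=g*\varphi_k$. Then $g_k>0$ and $|\nabla g_k|\le g_k/u_k$. Moreover, for every $t\in\R^m$, with $C$ depending only on $m$,
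\begin{align}
\sum_k\int\big|g(z+u_kt)-g_k(z)-u_kt\cdot\nabla g_k(z)\big|^2dz&\le C(1+|t|)^4\int|\nabla g|^2,\label{sq1}\\
\sum_ku_k^2\int\big|\nabla g_k(z+u_kt)-\nabla g_k(z)\big|^2dz&\le C|t|^2\int|\nabla g|^2,\label{sq2}\\
\sum_ku_k^4\int\frac{|\nabla g_k|^4}{g_k^2}\,dz&\le C\int|\nabla g|^2 .\label{sq3}
\end{align}
\end{Lemma}

\begin{proof}
The first two assertions follow from the properties of $\varphi$. Let $\omega$ be the Fourier variable and $\eta=u_k\omega$. The $k$-th term of (\ref{sq1}) corresponds to the multiplier
\[
e^{i\eta\cdot t}-\hat\varphi(\eta)(1+i\eta\cdot t),
\]
whose modulus is at most $C(1+|t|)^2\min(|\eta|^2,1)$. Since $\sum_k\min(|\omega|^4/k^2,1)\le C|\omega|^2$, Plancherel's theorem gives (\ref{sq1}). In the same way, $|\eta|^2|\hat\varphi(\eta)|\le C\min(|\eta|^2,1)$ gives
\begin{equation}\label{sq4}
\sum_ku_k^4\int|D^2g_k|^2\le C\int|\nabla g|^2,
\end{equation}
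and (\ref{sq2}) follows.

For (\ref{sq3}) we use an inequality of the type of Lions and Villani \cite{LV}. With $v=g_k$,
\[
\operatorname{div}\frac{|\nabla v|^2\nabla v}{v}=\frac{|\nabla v|^2\Delta v+2D^2v(\nabla v,\nabla v)}{v}-\frac{|\nabla v|^4}{v^2}.
\]
The vector field and both terms on the right are integrable, because $|\nabla v|/v$ is bounded. So the divergence integrates to zero. The Cauchy--Schwarz inequality then gives $\int|\nabla v|^4/v^2\le C\int|D^2v|^2$, and it remains to apply (\ref{sq4}).
\end{proof}

Finally, we need two elementary facts about log-concave densities.

\begin{Lemma}\label{lem:convex}
\begin{enumerate}
\item[(a)] Let $W_k$ be convex functions on $\R^m$, let $J$ be positive definite, and let $(y_k)$ be bounded. Suppose that
\[
W_k(x_k+h)-W_k(x_k)-y_k\cdot h-\tfrac12h^TJh\to0
\]
locally uniformly in $h$. Then the law with density proportional to $e^{-W_k}$ merges in total variation with $\cN(x_k-J^{-1}y_k,J^{-1})$.
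\item[(b)] Let $e^{-W}$ be a probability density with $W\in C^2$, and let $\Gamma$ be a set of probability at least $1/2$. Suppose that $|D^2W|\le L$ on $B(x,1)$ for all $x\in\Gamma$. Then $\Gamma$ contains a point at which $|\nabla W|\le M$, where $M$ depends only on $L$ and $m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We may assume that $y_k$ converges. For some $R$ and all large $k$ we have $W_k(x_k+h)-W_k(x_k)\ge1$ on the sphere $|h|=R$. By convexity this difference is at least $|h|/R$ outside the sphere. Now use dominated convergence.

(b) For $x\in\Gamma$, Taylor's formula gives
\[
\int_{B(x,1)}e^{-W}\ge c(L,m)\,e^{|\nabla W(x)|/2}e^{-W(x)}.
\]
Integrate this over $x\in\Gamma$. The integral of the left side is at most $|B(0,1)|$, which bounds $\inf_\Gamma|\nabla W|$.
\end{proof}

\section{Proof of theorem \ref{thm1}}

\begin{proof}
The implications (iv)$\Rightarrow$(iii)$\Rightarrow$(ii) hold at every $\theta$. The second one follows because a Gaussian density with a tight centre is, with high probability, bounded below on the unit ball. We prove (i)$\Rightarrow$(iv) for a.e.\ $\theta$ in steps 1--6, and (ii)$\Rightarrow$(i) for a.e.\ $\theta$ in step 7.

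Fix a set $K$ from lemma \ref{lem:K} and the extension $S$ of $s|_K$ from lemma \ref{lem:lip}. Let $P=\PP(\cdot\mid\vt\in K)$, with expectation $E$. In steps 1--6 ``a.s.'' refers to $P$ unless stated otherwise. Since $w>0$, an event of $P$-probability one has $\PP^\theta$-probability one for a.e.\ $\theta\in K$.

\medskip\noindent\textit{Step 1. The fitted model.}
Choose a jointly measurable version $S(\theta,x)\ge0$. By the theorems of Plancherel and Fubini, $S(\cdot,x)\in W^{1,2}(\R^m)$ for $\lambda$-a.e.\ $x$, and $\iint|\nabla S|^2d\theta\,d\lambda<\infty$. Delete from the sample space the exceptional $x$, and also those $x$ for which $S(\cdot,x)=0$ a.e. The deleted set has probability zero for a.e.\ $\theta\in K$. Put $S_k=S*\varphi_k$, the convolution being in $\theta$.

Adjoin standard Gaussian vectors $N_1,N_2,\dots$ in $\R^m$, independent of each other and of everything else. Let $\cG_k=\sigma(\xi_0,N_1,\xi_1,\dots,N_k,\xi_k)$. Conditioning on the vectors $N_i$ does not change the posterior. With $\bar\theta_0$ a fixed point of $K$, define
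\[
c_k=\bar\theta_{k-1}+u_kN_k,\qquad t_k=(\vt-c_k)/u_k .
\]
By (\ref{prelim}) and the boundedness of $w$ on $K$,
\begin{equation}\label{dens}
\text{the density of $(\vt,t_k)$ at $(\theta,t)$ is at most $Ce^{-c|t|^2}$, uniformly in $k$ and $\theta$.}
\end{equation}
Define the following functions of $x$:
\[
\beta_k=\frac{\nabla S_k(c_k)}{S_k(c_k)},\qquad G_k(\theta)=S_k(c_k)\,e^{(\theta-c_k)\cdot\beta_k},\qquad \tilde f_k(\theta,\cdot)=\frac{G_k(\theta)^2}{\|G_k(\theta)\|^2}.
\]
By lemma \ref{lem:square}, $|\beta_k|\le1/u_k$. Thus $\tilde f_k(\theta,\cdot)$, $\theta\in\R^m$, is an exponential family of positive densities. Its cumulant function $\psi_k(\theta)=\log\|G_k(\theta)\|^2$ is convex, and since $\nabla G_k=\beta_kG_k$,
\begin{equation}\label{psi}
\nabla\psi_k=\frac{2\langle G_k,\nabla G_k\rangle}{\|G_k\|^2},\qquad
D^2\psi_k=\frac{4\int\nabla G_k\nabla G_k^Td\lambda}{\|G_k\|^2}-\nabla\psi_k\nabla\psi_k^T .
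\end{equation}

Define a second law $\tilde P$ of $(\vt,\xi_0,N_1,\xi_1,\dots)$ as follows. The vector $\vt$ is standard Gaussian. The word $\xi_0$ is independent of $\vt$ and has a fixed law which charges all possible initial pieces. Each $N_k$ is standard Gaussian and independent of the preceding variables. Given the preceding variables, $\xi_k$ has the density $\tilde f_k(\vt,\cdot)$. The posterior $\tilde\Pi_k=\tilde P(\vt\in\cdot\mid\cG_k)$ then has a density proportional to $e^{-V_k}$, where
\[
V_k(\theta)=\tfrac12|\theta|^2-\sum_{i\le k}\log\tilde f_i(\theta,\xi_i)
\]
is smooth and convex.

\medskip\noindent\textit{Step 2. Estimates at the true value.}
Put
\[
r_k=\|s(\vt)-S_k(c_k)-(\vt-c_k)\cdot\nabla S_k(c_k)\|,\qquad \varepsilon_k=u_k^2\,\big\||\beta_k|^2S_k(c_k)\big\| .
\]
Apply lemma \ref{lem:square} to $g=S(\cdot,x)$, integrate in $x$, and then integrate in $t$ using (\ref{dens}). This gives
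\begin{equation}\label{sums}
E\sum_k\Big(r_k^2+u_k^2\|\nabla S_k(\vt)-\nabla S_k(c_k)\|^2+e^{4|t_k|}\varepsilon_k^2\Big)<\infty .
\end{equation}
We have $|(\vt-c_k)\cdot\beta_k|\le|t_k|\,u_k|\beta_k|\le|t_k|$. From $|e^y-1-y|\le y^2e^{|y|}$ we therefore get
\[
\|s(\vt)-G_k(\vt)\|\le r_k+Ce^{2|t_k|}\varepsilon_k .
\]
Let $\bar G_k=G_k(\vt)/\|G_k(\vt)\|$ and $\delta_k=\|s(\vt)-\bar G_k\|$. Since $\|s(\vt)\|=1$, we have $\delta_k\le2\|s(\vt)-G_k(\vt)\|$. Hence
\begin{equation}\label{delta}
E\sum_k\|s(\vt)-G_k(\vt)\|^2<\infty,\qquad E\sum_k\delta_k^2<\infty .
\end{equation}

Fix $R\ge1$. With suprema over $|\theta-\vt|\le Ru_k$, put
\[
\alpha_k=\sup\|G_k(\theta)-s(\vt)\|,\qquad \eta_k=\sup\|\nabla G_k(\theta)-\nabla S(\vt)\| .
\]
From $\nabla G_k(\theta)=\nabla S_k(c_k)e^{(\theta-c_k)\cdot\beta_k}$ and $|e^y-1|\le|y|e^{|y|}$ we obtain
\[
\eta_k\le C_Re^{2|t_k|}\varepsilon_k/u_k+\|\nabla S_k(c_k)-\nabla S_k(\vt)\|+\|\nabla S_k(\vt)-\nabla S(\vt)\| .
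\]
The last term tends to zero a.s.\ by the Lebesgue differentiation theorem. By (\ref{sums}), the squares of the first two terms, divided by $k$, are a.s.\ summable. Kronecker's lemma now gives the first of the relations
\begin{equation}\label{ces}
\frac1n\sum_{k\le n}\eta_k^2\to0,\qquad u_k\eta_k\to0,\qquad \alpha_k\to0\qquad\text{a.s.}
\end{equation}
The second follows from the first. The third follows from (\ref{delta}) and the bound $\alpha_k\le\|G_k(\vt)-s(\vt)\|+Ru_k(\eta_k+\|\nabla S(\vt)\|)$.

As soon as $\alpha_k\le1/2$, formulae (\ref{psi}) and (\ref{orth}) show that on the ball $|\theta-\vt|\le Ru_k$
\begin{equation}\label{psib}
|\nabla\psi_k(\theta)|\le C(\alpha_k+\eta_k),\qquad |D^2\psi_k(\theta)-J(\vt)|\le C(\alpha_k+\eta_k+\eta_k^2).
\end{equation}
These balls decrease with $k$, and $D^2V_k=\mathrm{Id}+\sum_{i\le k}D^2\psi_i$. Therefore
\begin{equation}\label{hess}
\sup_{|\theta-\vt|\le Ru_k}\big|k^{-1}D^2V_k(\theta)-J(\vt)\big|\to0\qquad\text{a.s.}
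\end{equation}

We also need to know that a single excursion is negligible. For $b>0$,
\[
P\big(u_k|\beta_k(\xi_k)|>b\mid\vt,\cG_{k-1},N_k\big)=\big\|s(\vt)1_{\{u_k|\beta_k|>b\}}\big\|^2\le2\|s(\vt)-G_k(\vt)\|^2+2b^{-4}e^{2|t_k|}\varepsilon_k^2 .
\]
The expectations of the right side are summable, so $u_k\beta_k(\xi_k)\to0$ a.s. Since $\nabla(V_k-V_{k-1})=\nabla\psi_k-2\beta_k(\xi_k)$, it follows from (\ref{ces}) and (\ref{psib}) that
\begin{equation}\label{one}
\sup_{|\theta-\vt|\le Ru_k}u_k\,|\nabla(V_k-V_{k-1})(\theta)|\to0\qquad\text{a.s.}
\end{equation}

\medskip\noindent\textit{Step 3. The two posteriors merge.}
As $\tilde f_k>0$, we have $P\ll\tilde P$ on each $\cH_k=\sigma(\vt)\vee\cG_k$. The $k$-th term of the series in proposition \ref{prop:kls} equals $\frac12E(\delta_k^2\mid\cH_{k-1})$. By (\ref{delta}) the series converges a.s., so $P\ll\tilde P$ on $\bigvee_k\cH_k$. Let $L$ be the density.

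By martingale convergence, $\tilde\Pi_k$ converges weakly, $\tilde P$-a.s., to $\tilde\Pi_\infty=\tilde P(\vt\in\cdot\mid\cG_\infty)$. This limit is log-concave by proposition \ref{prop:borell}. Take $\vt^*$ from proposition \ref{prop:doob} and consider the event
\[
A=\{\tilde\Pi_\infty(\{\vt^*\})>0\}\in\cG_\infty .
\]
We have $\tilde P(A^c\cap\{\vt=\vt^*\})=0$ and $P(\vt=\vt^*)=1$. Thus $P(A^c)=0$, that is, $L=0$ $\tilde P$-a.s.\ on $A^c$. On $A$ the log-concave measure $\tilde\Pi_\infty$ has an atom at $\vt^*$, so it is a point mass, and $\vt=\vt^*$ $\tilde P$-a.s.\ on $A$. Consequently $L$ has a $\cG_\infty$-measurable version. Writing $\Pi_{(k)}=P(\vt\in\cdot\mid\cG_k)$, we obtain from lemma \ref{lem:merge}(b)
\begin{equation}\label{merge}
\|\Pi_{(k)}-\tilde\Pi_k\|_{TV}\to0\qquad\text{a.s.}
\end{equation}

\medskip\noindent\textit{Step 4. Normality at the ends of excursions.}
The true value need not stay within $O(k^{-1/2})$ of the bulk of the posterior. So we first transfer (\ref{hess}) and (\ref{one}) from $\vt$ to most points of the posterior. Put $J_k=E(J(\vt)\mid\cG_k)$; then $J_k\to J(\vt)$ a.s., by proposition \ref{prop:doob} and the boundedness of $J$. For $\theta\in\R^m$ define the $\cG_k$-measurable quantity
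\[
e_k^R(\theta)=1\wedge\sup_{|\theta'-\theta|\le Ru_k}\Big(\big|k^{-1}D^2V_k(\theta')-J_k\big|+u_k|\nabla(V_k-V_{k-1})(\theta')|\Big).
\]
By (\ref{hess}) and (\ref{one}), $e^R_k(\vt)\to0$ a.s. By lemma \ref{lem:merge}(a), $\int e_k^R\,d\Pi_{(k)}\to0$ a.s. By (\ref{merge}), also $\int e_k^R\,d\tilde\Pi_k\to0$ a.s.

Fix an outcome for which this holds for all integers $R$. There are $R_k\to\infty$ such that the sets $\Gamma_k=\{\theta:e_k^{R_k}(\theta)\le1/R_k\}$ satisfy $\tilde\Pi_k(\Gamma_k)\to1$. Lemma \ref{lem:convex}(b), applied in the variable $\sqrt k\,\theta$, provides points $\theta_k\in\Gamma_k$ such that $y_k=u_k\nabla V_k(\theta_k)$ is bounded. By the definition of $\Gamma_k$, each of the two convex functions
\[
V_k(\theta_k+u_kh)-V_k(\theta_k),\qquad V_{k-1}(\theta_k+u_kh)-V_{k-1}(\theta_k)
\]
equals $y_k\cdot h+\frac12h^TJ(\vt)h+o(1)$, locally uniformly in $h$. By lemma \ref{lem:convex}(a), $\tilde\Pi_k$ and $\tilde\Pi_{k-1}$ merge with the same Gaussian law, whose covariance is $(kJ(\vt))^{-1}$. Its centre is within $o(u_k)$ of the vector $z_k$ of medians of $\Pi_{(k)}$, by (\ref{merge}). Thus, a.s.,
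\begin{equation}\label{exc}
\big\|\Pi_{(k)}-\cN\big(z_k,(kJ(\vt))^{-1}\big)\big\|_{TV}\to0,\qquad\|\Pi_{(k)}-\Pi_{(k-1)}\|_{TV}\to0 .
\end{equation}

\medskip\noindent\textit{Step 5. Normality at all times.}
For $n\ge\sigma_0$ define $k(n)$ by $\sigma_{k(n)}\le n<\sigma_{k(n)+1}$, and let $\Pi_n^K=P(\vt\in\cdot\mid\cF_n)$. On $\{\sigma_0\le n\}$ the measure $\Pi_{(k(n))}$ is $\cF_n$-measurable, and $\Pi^K_n=E(\Pi_{(k(n)+1)}\mid\cF_n)$ by optional sampling. So on this event
\[
\|\Pi^K_n-\Pi_{(k(n))}\|_{TV}\le E\Big(1_{\{\sigma_0\le n\}}\|\Pi_{(k(n)+1)}-\Pi_{(k(n))}\|_{TV}\Bigm|\cF_n\Big).
\]
The right side tends to zero a.s., by (\ref{exc}) and lemma \ref{lem:merge}(a). Further, $\Pi_n^K=\Pi_n(\cdot\mid K)$, and $\Pi_n(K)\to1$ a.s.\ by proposition \ref{prop:doob}. Finally, $k(n)/n\to\kappa(\vt)$ and $I=\kappa J$. It follows that
\begin{equation}\label{centre}
\sqrt n\,(\hat\theta_n-z_{k(n)})\to0\qquad\text{a.s.},
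\end{equation}
and that (\ref{strong}) holds for a.e.\ $\theta\in K$.

\medskip\noindent\textit{Step 6. The limit law of the median.}
Put
\[
U_k=-\nabla V_k(\vt)=-\vt+\sum_{i\le k}\ell_i(\xi_i),\qquad\text{where }\ell_i=2\beta_i-\nabla\psi_i(\vt).
\]
Apply lemma \ref{lem:convex}(a) at the point $\vt$, using (\ref{hess}), and compare the result with (\ref{merge}) and (\ref{exc}). We find that for each $M$
\begin{equation}\label{lin}
1_{\{|U_k|\le M\sqrt k\}}\Big(\sqrt k\,(z_k-\vt)-J(\vt)^{-1}U_k/\sqrt k\Big)\to0\qquad\text{a.s.}
\end{equation}

Write $s=s(\vt)$ and $\ell=2\nabla S(\vt)/s$ on $\{s>0\}$. By (\ref{orth}), $\ell s=2\nabla S(\vt)$, and given $\vt$ the vectors $\ell(\xi_i)$ are i.i.d.\ with mean zero and covariance $J(\vt)$. We have $|\ell_i|\le4\sqrt i$ and $\int\ell_i\bar G_i^2d\lambda=0$. Put $\zeta_i=\|\ell_i\bar G_i-\ell s\|$. By (\ref{psib}), $\zeta_i\le C(\alpha_i+\eta_i)$ for large $i$, so $\sum_{i\le n}\zeta_i^2=o(n)$ a.s.

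Given $(\vt,\cG_{i-1},N_i)$, the conditional mean and the conditional second moment of $\ell_i(\xi_i)-\ell(\xi_i)$ satisfy
\begin{align*}
\Big|\int\ell_is^2d\lambda\Big|&=\Big|\int\ell_i(s-\bar G_i)^2d\lambda+2\int\ell_i\bar G_i(s-\bar G_i)\,d\lambda\Big|\le4\sqrt i\,\delta_i^2+2(C+\zeta_i)\delta_i,\\
\|(\ell_i-\ell)s\|^2&\le32\,i\,\delta_i^2+2\zeta_i^2 .
\end{align*}
Recall that $\sum\delta_i^2<\infty$ a.s. By Kronecker's lemma and the Cauchy--Schwarz inequality, the sums of these bounds over $i\le n$ are a.s.\ $o(\sqrt n)$ and $o(n)$ respectively. Lenglart's inequality now shows that, for a.e.\ $\theta\in K$,
\[
n^{-1/2}\max_{k\le n}\Big|U_k-\sum_{i\le k}\ell(\xi_i)\Big|\to0\qquad\text{in probability, given }\vt=\theta .
\]
By Anscombe's central limit theorem, $U_{k(n)}/\sqrt{k(n)}$ converges in distribution to $\cN(0,J(\theta))$. Together with (\ref{lin}) and (\ref{centre}), this shows that $\sqrt n(\hat\theta_n-\theta)$ converges in distribution to $\cN(0,(\kappa(\theta)J(\theta))^{-1})$. So (iv) holds for a.e.\ $\theta\in K$, and hence for a.e.\ regular $\theta$.

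\medskip\noindent\textit{Step 7. The converse.}
Suppose that the Borel set of non-regular points satisfying (ii) has positive measure. Note that (\ref{tight}) implies that $\sqrt n(\hat\theta_n-\theta)$ is tight. By the theorems of Lusin and Egorov, this set contains a compact set $F$ of positive measure with the following properties, for some positive constants $w_0,w_1,\kappa_0,M,\delta,n_0$.
\begin{itemize}
\item On $F$ the map $s$ is continuous and $w_0\le w\le w_1$. In case (M), $a(\theta)$ is constant on $F$ and the law of $\xi_0$ is continuous on $F$ in total variation.
\item $\PP^\theta(\sigma_{\lfloor\kappa_0n\rfloor}>n)\to0$ uniformly in $\theta\in F$.
\item For $\theta\in F$ and $n\ge n_0$,
\begin{gather}
\PP^\theta\big(|\hat\theta_n-\theta|\le M/\sqrt n\big)\ge0.9,\label{c1}\\
\PP^\theta\Big(\big|\{|h|\le1:\pi_n(\theta+h/\sqrt n)<\delta n^{m/2}\}\big|\le\tfrac\gamma4|B(0,\tfrac12)|\Big)\ge\tfrac12 .\label{c2}
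\end{gather}
\end{itemize}

\emph{Lower bound for $H$.} Let $\theta,\theta'\in F$ be distinct and close, and take $n=\lceil9M^2/|\theta-\theta'|^2\rceil$. By (\ref{c1}), the distance $\|\cdot\|_{TV}$ between $\PP^\theta$ and $\PP^{\theta'}$ on $\cF_n$ is at least $1.6$. The observations up to time $n$ are a function of $\xi_0,\dots,\xi_n$, so this distance is at most $0.2+2\sqrt n\,H(\theta,\theta')$. Hence
\begin{equation}\label{low}
H(\theta,\theta')\ge c|\theta-\theta'|\qquad\text{for all sufficiently close }\theta,\theta'\in F .
\end{equation}

\emph{Upper bound for $H$.} Let $\theta$ be a density point of $F$. For large $j$ put $n=4^j$, $\rho_j=2^{-j-1}$ and $B_j=B(\theta,\rho_j)$. Let $A\in\cF_n$ be the event that $\pi_n<\delta n^{m/2}$ on at most a fraction $\gamma/4$ of $B_j$. For $\theta_1\in F\cap B_j$ we have $B_j\subset B(\theta_1,1/\sqrt n)$, so (\ref{c2}) gives $\PP^{\theta_1}(A)\ge1/2$. Therefore
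\[
\PP(A)\ge w_0|F\cap B_j|/2\ge cn^{-m/2}.
\]
For $\theta'\in B_j$ let $A(\theta')=A\cap\{\pi_n(\theta')\ge\delta n^{m/2}\}$. The average of $1-\PP(A(\theta')\mid A)$ over $\theta'\in B_j$ is at most $\gamma/4$. By Markov's inequality, the set
\[
F_j=\{\theta'\in F\cap B_j:\ \PP(A(\theta')\mid A)\ge2/3\}
\]
has measure at least $(1-\gamma)|B_j|$ for large $j$.

By the Bayes formula, for $\theta'\in F_j$ we have, as measures on $\cF_n$,
\[
\PP^{\theta'}\ge w_1^{-1}\delta n^{m/2}\,\PP(\cdot\cap A(\theta')).
\]
So for $\theta',\theta''\in F_j$ the overlap (the integral of the minimum of the densities) of $\PP^{\theta'}$ and $\PP^{\theta''}$ on $\cF_n$ is at least $\delta n^{m/2}\PP(A)/(3w_1)\ge c_1$, with $c_1\in(0,1)$ independent of $j$. For large $j$ the first $k=\lfloor\kappa_0n\rfloor$ excursions are completed by time $n$ with probability at least $1-c_1/4$ under both laws. Hence the two laws of $(\xi_1,\dots,\xi_k)$ have overlap at least $c_1/2$. The overlap does not exceed the Hellinger affinity, so
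\[
c_1/2\le\big(1-H(\theta',\theta'')^2/2\big)^k .
\]
Thus $H(\theta',\theta'')\le C\rho_j$ for all $\theta',\theta''\in F_j$.

Since $\gamma(2^m+1)<1$, the sets $F_j$ and $F_{j+1}$ have a common point $\theta_j$. These points tend to $\theta$ within $F$, so $s(\theta_j)\to s(\theta)$. For $\theta'\in F_j$ the triangle inequality along $\theta',\theta_j,\theta_{j+1},\dots$ gives $H(\theta',\theta)\le2C\rho_j$. This is (\ref{E}), so $\theta\in\Theta_L$.

By lemma \ref{lem:lip}(a), a.e.\ point of $F$ is therefore a density point of a subset of $F$ on which $s$ is Lipschitz. By (\ref{low}) every such point is regular, which contradicts the choice of $F$. This completes the proof of the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis, Vol.~1}, AMS, 2000.

\bibitem{BY} P.J. Bickel, J.A. Yahav, Some contributions to the asymptotic theory of Bayes solutions, \emph{Z. Wahrsch. Verw. Gebiete} 11 (1969), 257--276.

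\bibitem{BD} D. Blackwell, L. Dubins, Merging of opinions with increasing information, \emph{Ann. Math. Statist.} 33 (1962), 882--886.

\bibitem{Borell} C. Borell, Convex measures on locally convex spaces, \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem{BKP} J. Borwanker, G. Kallianpur, B.L.S. Prakasa Rao, The Bernstein--von Mises theorem for Markov processes, \emph{Ann. Math. Statist.} 42 (1971), 1241--1253.

\bibitem{Brunel} V.-E. Brunel, Bernstein--von Mises theorem for log-concave posteriors, arXiv:2602.10256, 2026.

\bibitem{Doob} J.L. Doob, Application of the theory of martingales, in \emph{Le Calcul des Probabilit\'es et ses Applications}, CNRS, Paris, 1949, 23--27.

\bibitem{Dorr} J.R. Dorronsoro, A characterization of potential spaces, \emph{Proc. Amer. Math. Soc.} 95 (1985), 21--31.

\bibitem{Federer} H. Federer, \emph{Geometric Measure Theory}, Springer, 1969.

\bibitem{GGS} S. Ghosal, J.K. Ghosh, T. Samanta, On convergence of posterior distributions, \emph{Ann. Statist.} 23 (1995), 2145--2152.

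\bibitem{GR} J.K. Ghosh, R.V. Ramamoorthi, \emph{Bayesian Nonparametrics}, Springer, 2003.

\bibitem{IK} I.A. Ibragimov, R.Z. Khasminskii, \emph{Statistical Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{KLS} Yu.M. Kabanov, R.Sh. Liptser, A.N. Shiryaev, On the question of absolute continuity and singularity of probability measures, \emph{Math. USSR Sbornik} 33 (1977), 203--221.

\bibitem{LC53} L. Le Cam, On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates, \emph{Univ. California Publ. Statist.} 1 (1953), 277--330.

\bibitem{LC70} L. Le Cam, On the assumptions used to prove asymptotic normality of maximum likelihood estimates, \emph{Ann. Math. Statist.} 41 (1970), 802--828.

\bibitem{LC86} L. Le Cam, \emph{Asymptotic Methods in Statistical Decision Theory}, Springer, 1986.

\bibitem{LV} P.-L. Lions, C. Villani, R\'egularit\'e optimale de racines carr\'ees, \emph{C. R. Acad. Sci. Paris, S\'er.~I} 321 (1995), 1537--1541.

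\bibitem{Miller18} J.W. Miller, A detailed treatment of Doob's theorem, arXiv:1801.03122, 2018.

\bibitem{Miller21} J.W. Miller, Asymptotic normality, concentration, and coverage of generalized posteriors, \emph{J. Mach. Learn. Res.} 22 (2021); arXiv:1907.09611.

\bibitem{NV} A.I. Nurieva, A.Yu. Veretennikov, On consistency of Bayesian parameter estimations for a class of ergodic Markov models, arXiv preprint, April 2022.

\bibitem{Shiryaev} A.N. Shiryaev, \emph{Probability}, 2nd ed., Springer, 1996.

\bibitem{SZ} E.M. Stein, A. Zygmund, On the differentiability of functions, \emph{Studia Math.} 23 (1964), 247--283.

\bibitem{vdV} A.W. van der Vaart, \emph{Asymptotic Statistics}, Cambridge University Press, 1998.

\bibitem{Yashin} A.I. Yashin, On consistency of Bayesian parameter estimation, \emph{Problems Inform. Transmission} 17 (1981), no.~1.

\end{thebibliography}

\end{document}
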